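# The approximation threshold of regular polygon scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $r$ regular polygons inscribed in a circle, each given by its number of vertices in binary. They are to be rotated so that the sum of the $p$th powers of the distances between adjacent vertices becomes small. How close to the optimum can a polynomial algorithm get?

For every fixed rational $p$ with $p>1$ or $-1<p<0$ it is shown that, unless P = NP, the approximation threshold is exactly $\Gamma(1+p)$. For the average waiting time the threshold is therefore 2. Independent random rotations guarantee this ratio in expectation, and a deterministic algorithm comes arbitrarily close to it. For $p\le -1$, for the maximum waiting time and for the safety interval no constant ratio is possible unless P = NP. All lower bounds follow from one theorem: it is NP-hard to distinguish polygons that can be interleaved with all distances equal from polygons for which no schedule is noticeably better than a Poisson process. The hard instances have polynomially bounded integer periods, but their numbers of vertices are not polynomially bounded.

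*Keywords:* Cyclic scheduling; Approximation threshold; Covering systems

## 1. Introduction

Several train-routes share a track, and the trains of each route run at constant intervals. The intervals are prescribed, and the planner chooses only the starting times. How evenly can the trains of all routes together be spaced? This question goes back to Cerny [6]. If the scheduling period is drawn as a circle, each route becomes a regular polygon, and a timetable is a choice of rotations of the polygons.

A timetable is judged by the distances $u_1,\dots,u_N$ between neighboring vertices. The usual criterion is
$$\sum_{k=1}^N u_k^p, \tag{1.1}$$
where $p>1$ or $p<0$. For $p=2$ it is proportional to the average waiting time of a passenger. The limit $p=\infty$ stands for minimizing the largest distance (the maximum waiting time). The limit $p=-\infty$ stands for maximizing the smallest distance (the safety interval).

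Guldan [11] and Vince [19] gave exponential algorithms for the safety interval. Burkard [5] solved the case of two regular polygons for all $p$, and Brucker and Meyer [4] treated two irregular polygons. For an arbitrary number of irregular polygons, Brucker et al. [3] proved NP-hardness and decomposed the problem into convex subproblems. Hurink [13] counted these subproblems and extended the method to networks. As their number is exponential, he proposed local search for larger instances. This raises the question of what an efficient method can guarantee.

Further hardness results come from periodic task scheduling. Mok et al. [17] showed that it is NP-hard to decide whether there are disjoint residue classes with prescribed moduli. Eisenbrand et al. [8] proved strong inapproximability of the number of machines needed for strictly periodic tasks. Kleinberg and Mishra [14] showed that it is NP-hard to decide whether prescribed moduli admit a partition of $\mathbb Z$. Kobayashi et al. [15] proved this for moduli given in unary. In our language the last result, which is the closest to ours, says that it is NP-hard to decide whether all distances can be made equal. It does not bound the approximation ratio for (1.1) away from 1 for any finite $p$.

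In this work we determine the approximation threshold for regular polygons whose numbers of vertices are given in binary. The simplest method rotates the polygons independently at random. It is classical that a superposition of many unrelated periodic sequences looks locally like a Poisson process (see Cox and Smith [7]), and this comparison leads to the ratio $\Gamma(1+p)$ for $p>1$ and $-1<p<0$. Our main result is that, unless P = NP, no polynomial algorithm guarantees a smaller constant. This holds even if a timetable with all distances equal exists. The same reduction excludes every constant ratio for $p\le-1$ and $p=\pm\infty$.

Several tools are taken from earlier work. Encoding a combinatorial structure by prime factors of the periods, and padding the instance to density one, follows [14, 15, 17]. We also use the set cover gadget of Lund and Yannakakis [16] and a variant of a sieve inequality of Filaseta et al. [10]. Amplifying a loss by recursive composition is familiar from Halperin and Krauthgamer [12]. The new parts are a substitution of periods that can be iterated without destroying perfect schedules, and an estimate showing that, on negative instances, the advantage of any schedule over a Poisson process decays geometrically with the number of iterations, up to a small error.

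Section 2 formulates the problem and the results. The algorithms are given in Section 3 and the lower bounds in Section 4. Section 5 contains concluding remarks.

## 2. Formulation of the problem

**Regular polygon problem.** *Positive integers $m_1,\dots,m_r$ are given in binary, with repetitions allowed. Place a regular $m_i$-gon $P_i$ on a common circle, for $i=1,\dots,r$, so that (1.1) is minimized.*

The length of the circle has no influence on approximation ratios. We take it to be $N=\sum_i m_i$, so that the mean distance is 1. The *period* of $P_i$ is $q_i=N/m_i$, and
$$\sum_{i=1}^r 1/q_i=1. \tag{2.1}$$
Conversely, positive integers $q_i$ satisfying (2.1) define an instance with $N=\operatorname{lcm}(q_1,\dots,q_r)$ and $m_i=N/q_i$. The *density* of a family of polygons is the sum of the reciprocals of their periods.

A *schedule* is a vector $t\in\mathbb R^r$. It places the vertices of $P_i$ at $t_i+q_i\mathbb Z$ modulo $N$. Algorithms are required to output rational schedules. Coinciding vertices have distance 0, and $0^p=\infty$ for $p<0$. We write
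$$f_p(t)=\frac1N\sum_{k=1}^N u_k^p .$$
By convexity $f_p(t)\ge1$. Equality holds if all distances are 1, and such a schedule is called *perfect*.

All criteria can be read off from one function. Let $V_t(s)$ be the probability that the arc $(x,x+s]$ contains no vertex, where $x$ is uniform on the circle. With $a_+=\max(a,0)$ we have
$$V_t(s)=\frac1N\sum_{k=1}^N (u_k-s)_+ .$$
For a perfect schedule this equals $(1-s)_+$. The corresponding probability for a Poisson process of rate 1 is $\exp(-s)$. Put $\gamma_p=\Gamma(1+p)$ for $p>-1$ and $\gamma_p=\infty$ for $p\le-1$.

**Lemma 2.1.** *For finite $p$ with $p>1$ or $p<0$,*
$$f_p(t)=1+p(p-1)\int_0^\infty s^{p-2}\bigl(V_t(s)-(1-s)_+\bigr)\,ds, \tag{2.2}$$
*and the integrand is nonnegative. If $V_t(s)$ is replaced by $\exp(-s)$, the right-hand side equals $\gamma_p$.*

**Proof.** Let $\omega_s(u)=(s-u)_+$ for $s\le1$ and $\omega_s(u)=(u-s)_+$ for $s>1$. Taylor's formula gives, for $u\ge 0$,
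$$u^p=1+p(u-1)+p(p-1)\int_0^\infty s^{p-2}\omega_s(u)\,ds .$$
A random variable $u\ge0$ with mean 1 satisfies $\mathbb E\,\omega_s(u)=\mathbb E(u-s)_+-(1-s)_+$. Apply this to a uniformly chosen $u_k$, and to an exponential variable with mean 1. □

The central result is the following.

**Theorem 2.1.** *For every fixed $\varepsilon\in(0,1)$ there is a polynomial algorithm which maps a 3-SAT formula $\Phi$ to a list of integer periods, written in unary and satisfying (2.1), with the following properties.*

(1) *If $\Phi$ is satisfiable, there is a perfect schedule with integer coordinates.*

(2) *If $\Phi$ is unsatisfiable, every schedule $t\in\mathbb R^r$ satisfies*
$$V_t(s)\ge \exp(-s)-\varepsilon\qquad\text{for all } s\ge0. \tag{2.3}$$

(3) *There is a polynomial test which, given $\Phi$ and a rational schedule $t$, accepts only if (2.3) holds, and always accepts if $\Phi$ is unsatisfiable.*

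Part (3) is needed because $N$ is too large for a schedule to be evaluated by listing its vertices. Together with the algorithms of Section 3, the theorem yields the following classification.

**Theorem 2.2.** *Consider the regular polygon problem for a fixed rational or infinite $p$.*

(1) *If $p>1$ or $-1<p<0$, every constant ratio larger than $\Gamma(1+p)$ is achieved by a deterministic polynomial algorithm. Unless* P = NP, *no constant ratio smaller than $\Gamma(1+p)$ is achieved by such an algorithm.*

(2) *If $p\le-1$ or $p=\pm\infty$, no deterministic polynomial algorithm achieves a constant ratio unless* P = NP.

*The lower bounds hold for instances which have a perfect schedule and whose periods are integers given in unary.*

## 3. Approximation algorithms

We first consider random schedules.

**Theorem 3.1.** *Let $p$ be finite with $p>1$ or $-1<p<0$. If the $t_i$ are independent and uniform in $[0,q_i)$, then $\mathbb E f_p(t)\le\Gamma(1+p)$.*

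**Proof.** A fixed arc of length $s$ misses $P_i$ with probability $(1-s/q_i)_+$. By (2.1),
$$\mathbb E V_t(s)=\prod_i(1-s/q_i)_+\le\exp(-s).$$
The claim follows from Lemma 2.1. □

The same expected ratio holds for the unweighted path constrained problem of [13], provided that the polygons are regular and no path visits a circle twice. The positions on any one circle are then still independent and uniform, so Theorem 3.1 applies to each circle after scaling.

To remove the randomness we use Barvinok's theorem [2]: in fixed dimension, the integer points of a rational polytope can be counted in polynomial time.

**Theorem 3.2.** *Fix a rational $p$ with $p>1$ or $-1<p<0$, and fix $\delta\in(0,1)$. A schedule with $f_p(t)\le(1+\delta)\gamma_p+2\delta$ can be computed in deterministic polynomial time.*

**Proof.** We bound $f_p$ by a function whose conditional expectations can be computed.

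Choose $\lambda>1$ such that $\lambda$ and $\lambda^p$ are rational and $\lambda^{|p|}\le1+\delta$. Put $s_j=\lambda^j$. Choose a positive integer $J=O(\log 2N)$ such that $s_J\ge N$ and
$$s_{-J}^p\le\delta\ \text{ if } p>1,\qquad s_{-J}^p>N(2\gamma_p+2)\ \text{ if } p<0 .$$
Let $\psi$ be the piecewise linear interpolant of $u^p$ at $s_{-J},\dots,s_J$. Extend it to $[0,s_{-J}]$ by a constant if $p>1$, and by continuing its first piece if $p<0$. On $[0,N]$ the function $\psi$ is convex and satisfies $0\le\psi(u)\le(1+\delta)u^p+\delta$. Since the mean distance is 1,
$$\frac1N\sum_k\psi(u_k)=c+\sum_{j=-J}^{J-1}c_jV_t(s_j). \tag{3.1}$$
Here $c$ and the jumps $c_j$ of the slope of $\psi$ are rational and independent of $t$. They satisfy $0\le c_j\le Cs_j^{p-1}$ with $C=C(p,\lambda)$. By Theorem 3.1 the expectation of (3.1) is at most $(1+\delta)\gamma_p+\delta$.

Next we define an upper bound $B_t(s)$ for $V_t(s)$. If $s\ge\min_i q_i$, put $B_t(s)=V_t(s)=0$. Otherwise let $Y_i$ indicate that $P_i$ has a vertex in $(x,x+s]$, and let $Y=\sum_iY_i$. For a random schedule the $Y_i$ are independent with means $s/q_i$, so $\mathbb EY=s$. Fix an integer $b>|p|$. For positive integers $T$ and $a$, to be chosen below, put
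$$B_t(s)=\begin{cases}\mathbb E_x\sum_{i=0}^{2a}(-1)^i\binom Yi & \text{if } s\le T,\\[2pt] \mathbb E_x(1-Y/s)^{2b}&\text{if } s>T.\end{cases}$$
In the first case the Bonferroni inequalities show that $B_t(s)-V_t(s)$ is nonnegative and has expectation at most
$$\mathbb E\binom Y{2a+1}\le \frac{s^{2a+1}}{(2a+1)!}.$$
In the second case it is clearly nonnegative, and its expectation is at most $C_bs^{-b}$. Indeed, in the expansion of $\mathbb E(\sum_i(Y_i-s/q_i))^{2b}$ only terms with at most $b$ distinct indices survive, and these sum to $O_b(s^b)$ for $s\ge1$.

Let $\Psi(t)=c+\sum_jc_jB_t(s_j)$. This is an upper bound for (3.1), and the expected difference is at most
$$CC_b\sum_{j\in\mathbb Z:\ s_j>T}s_j^{p-1-b}+\frac{C}{(2a+1)!}\sum_{j\in\mathbb Z:\ s_j\le T}s_j^{p+2a}.$$
Both series are geometric. Choosing first $T$ and then $a$, depending only on $p$ and $\delta$, makes the total at most $\delta$. Hence $\mathbb E\Psi\le(1+\delta)\gamma_p+2\delta$.

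Every schedule with $\Psi(t)\le\mathbb E\Psi$ has $f_p(t)\le\Psi(t)$. For $p>1$ this holds because $\psi(u)\ge u^p$ on $[0,N]$. For $p<0$ the choice of $J$ excludes distances below $s_{-J}$, and $\psi(u)\ge u^p$ for all other distances.

It remains to find such a schedule. Let $D$ be a common denominator of the $q_i$ and of $s_{-J},\dots,s_J$, with polynomially many bits. Restricting $x$ and the $t_i$ to the grid $D^{-1}\mathbb Z$ does not change the joint distribution of the $Y_i$, and so does not change $\mathbb E\Psi$. We repeatedly halve the range of one $t_i$ and keep a half on which the conditional expectation of $\Psi$ does not increase. After polynomially many steps $t$ is fixed.

Each conditional expectation is a linear combination of polynomially many probabilities $\Pr(Y_i=1\text{ for all }i\in I)$ with $|I|\le2\max(a,b)$. Up to a known factor, such a probability is the number of solutions of
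$$0\le x<N,\qquad x<t_i+z_iq_i\le x+s\quad(i\in I),$$
where $z_i\in\mathbb Z$, $x$ is on the grid, and each $t_i$ is on the grid within its current range. Here $z_i$ is determined by $x$ and $t_i$, since $s<q_i$. The number of variables is bounded, so Barvinok's theorem applies. □

## 4. The lower bound

We start from $K_0$ polygons of period $K_0$, which have a perfect schedule. Then we repeatedly replace each group of equal polygons by polygons with longer periods, according to a hypergraph derived from $\Phi$. If $\Phi$ is satisfiable, every replacement can be undone. Otherwise, at every replacement, a fixed fraction of the new polygons can do hardly better than independent ones.

### 4.1. The hypergraphs

We use the following consequence of the PCP theorem [1] and the parallel repetition theorem [18]; see [9] for the regular form. For each $\delta>0$ there are an integer $R$ and a polynomial reduction from 3-SAT to the following data:

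- a bipartite multigraph with edge set $F$, in which nodes on the same side have the same positive degree;
- a map $\tau_{ab}:[R]\to[R]$ for each edge $ab\in F$, where $[R]=\{1,\dots,R\}$.

A labeling $\ell$ of the nodes by elements of $[R]$ *satisfies* $ab$ if $\tau_{ab}(\ell(a))=\ell(b)$. If $\Phi$ is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $\delta$ of them.

The elements of a hypergraph will be called *points*. Repeated edges are allowed.

**Lemma 4.1.** *For each $Z\ge1$ there are an integer $d\ge2$ and a rational $\kappa\in(0,1)$ with the following property. From $\Phi$ one can compute in polynomial time a polynomially bounded integer $n\ge2$. For each positive multiple $k$ of $n$ one can then compute, in time polynomial in $|\Phi|$ and $k$, a hypergraph $H_k$ and a probability distribution $w$ on its edges such that:*

(1) *There are at most $dk$ points, every edge has between $1$ and $d$ points, and every $w(e)$ is a positive integer multiple of $1/(nk^d)$.*

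(2) *The edges containing a given point have total weight $1/k$. Those containing two given distinct points have total weight at most $n/k^2$.*

(3) *If $\Phi$ is satisfiable, some set of $k$ points meets every edge exactly once.*

(4) *If $\Phi$ is unsatisfiable and $U$ is a set of at most $Zk$ points, the edges disjoint from $U$ have total weight at least $\kappa$.*

**Proof.** Take $\delta=1/(16Z^2)$, and put $d=2R$, $\kappa=2^{-R-2}$ and $n=2^R|F|$. For $ab\in F$ and $T\subseteq[R]$ form the nonempty *pattern*
$$\{(a,i):\tau_{ab}(i)\in T\}\cup\{(b,i):i\notin T\}.$$
Suppose that the side of a node $c$ has $n_c$ nodes. Then each pair $(c,i)$ lies in a fraction $1/(2n_c)$ of the $n$ patterns, and $2n_c$ divides $n$. We make $k/(2n_c)$ copies of this pair. This number divides $k$ and is at least $k/n$.

The $Rk$ copies are the points of $H_k$. A random edge is obtained by choosing a uniform pattern and, independently, a uniform copy of each of its pairs. This defines $w$, and (1) and (2) follow. By (2), every set $U$ of points satisfies
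$$\mathbb E|e\cap U|=|U|/k. \tag{4.1}$$

If $\ell$ satisfies all edges of $F$, the set of all copies of the pairs $(c,\ell(c))$ meets every edge of $H_k$ exactly once. By (4.1) it has $k$ points. This proves (3).

For (4), choose one random copy of every pair. Let $\Lambda_c$ be the set of labels $i$ for which the chosen copy of $(c,i)$ belongs to $U$. Independently choose $ab$ and $T$ uniformly. These choices produce an edge $e$ with distribution $w$.

By (4.1), $\mathbb E(|\Lambda_a|+|\Lambda_b|)\le2Z$. Thus $|\Lambda_a|+|\Lambda_b|\le4Z$ with probability at least $1/2$. If in addition $\tau_{ab}(\Lambda_a)$ meets $\Lambda_b$, a labeling drawn uniformly from the lists satisfies $ab$ with probability at least $1/(4Z^2)$. (Nodes with empty lists are labeled arbitrarily.) The two events therefore occur together with probability at most $4Z^2\delta=1/4$.

Consequently $\tau_{ab}(\Lambda_a)\cap\Lambda_b=\emptyset$ with probability at least $1/4$. In that case the choice $T=\Lambda_b$, which has probability $2^{-R}$, gives an edge disjoint from $U$. □

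### 4.2. The construction of the polygons

We fix constants, depending only on $\varepsilon$, in the following order:

- an integer $S\ge1$ with $\exp(-S)\le\varepsilon$, and a rational $\theta$ with $0<\theta\le\varepsilon/(4S)$;
- $Z=4S/\theta$, and the corresponding $d$ and $\kappa$ of Lemma 4.1;
- an integer $L\ge1$ with $(1-\kappa)^L\le\theta$, and $M=L/\theta$;
- an integer $B\ge4$ so large that, with $\eta=4S/B$,
$$2L/B\le\theta,\qquad 3M\eta\le\theta^2,\qquad d^2M^3\eta\le1. \tag{4.2}$$

A *block* $v$ consists of $K_v$ polygons of period $Q_v$. Its density is $W_v=K_v/Q_v$. The root block has $K_v=Q_v=K_0:=Bn$.

**Refinement of a block.** Let $v$ be a block with $Q=Q_v$ and $K=K_v\ge K_0$. Let $k$ be the largest multiple of $n$ that is smaller than $K$, and put $G=nk^d$. Note that
$$k-2\ge K-2n\ge(1-2/B)K\ge K/2. \tag{4.3}$$
Assign to every point $\alpha$ of $H_k$ a prime $\pi_\alpha\ge2G$. All primes in the entire construction are chosen distinct. They exceed $K_0$, since $2G\ge4k>K$. For an edge $e$ put $\pi_e=\prod_{\alpha\in e}\pi_\alpha$.

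Remove the polygons of $v$, and introduce for every edge $e$ of $H_k$:

(i) a *child* block $ve$ with $Q_{ve}=Q\pi_e$ and $K_{ve}=\lfloor(k-1)w(e)\pi_e\rfloor$;

(ii) $GKw(e)\pi_e-GK_{ve}$ polygons of period $GQ\pi_e$, called the *fillers* of $e$.

The number in (ii) is a nonnegative integer. The child and its fillers together have density $w(e)W_v$, so refinement preserves the total density. Since $w(e)\pi_e\ge2$, we have $K_{ve}\ge(k-2)w(e)\pi_e\ge K$, so the children can be refined in turn. Moreover, (4.3) gives
$$(1-2/B)\,w(e)W_v\le W_{ve}\le w(e)W_v. \tag{4.4}$$

Starting from the root, we refine all blocks for $L$ rounds. Fillers are never refined. The instance consists of the blocks of depth $L$, called *final*, and of all fillers. It satisfies (2.1). By (4.2) and (4.4), the fillers have total density at most $2L/B\le\theta$.

The construction is polynomial. Let $Q^*$ be the largest period of a block of depth $j$. These blocks have total density at most 1, so they contain at most $Q^*$ polygons. Their refinement needs at most $dQ^*$ primes, for which we take the smallest unused primes above $2n(Q^*)^d$. By Chebyshev's bounds these primes, and hence all new periods, are polynomially bounded in $n$ and $Q^*$. Since $L$ is constant, all periods are polynomially bounded in $|\Phi|$. Finally, $r\le\max_iq_i$ by (2.1).

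### 4.3. The satisfiable case

A residue class modulo $q$ is the disjoint union of $j$ classes modulo $jq$. We may therefore *merge* $j$ polygons of period $jq$ into one polygon of period $q$: if the merged list has a perfect integer schedule, so has the original list.

**Lemma 4.2.** *If $\Phi$ is satisfiable, the instance has a perfect integer schedule.*

**Proof.** It suffices to show that the children and fillers created by the refinement of $v$ can be merged into $K$ polygons of period $Q$. We can then undo all refinements and arrive at the root block.

Let $X$ be the set in Lemma 4.1(3), and let $\alpha\in X$. The numbers $kw(e)\pi_\alpha$ with $e\ni\alpha$ have sum $\pi_\alpha$. Round each of them up or down to an integer $a_e$, preserving the sum. Since $w(e)\pi_\alpha\ge1$ and $k+1\le K$,
$$(k-1)w(e)\pi_\alpha\le a_e\le Kw(e)\pi_\alpha .$$
With $\rho_e=\pi_e/\pi_\alpha$ this gives $K_{ve}\le a_e\rho_e\le Kw(e)\pi_e$.

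Hence we can take $G(a_e\rho_e-K_{ve})$ fillers of $e$ and merge them in groups of $G$. Together with the block $ve$ we obtain $a_e\rho_e$ polygons of period $Q\pi_e$. They merge into $a_e$ polygons of period $Q\pi_\alpha$. Over all $e\ni\alpha$ there are $\pi_\alpha$ such polygons, and these merge into one polygon of period $Q$.

There remain $\rho_e(GKw(e)\pi_\alpha-Ga_e)$ fillers of $e$. They merge into $GKw(e)\pi_\alpha-Ga_e$ polygons of period $GQ\pi_\alpha$. Summing over $e\ni\alpha$ gives $\pi_\alpha(GK/k-G)$ such polygons. As $k$ divides $G$, they merge into $GK/k-G$ polygons of period $GQ$.

Every edge contains exactly one of the $k$ points of $X$. In total we have therefore obtained $k$ polygons of period $Q$ and $G(K-k)$ polygons of period $GQ$. The latter merge into $K-k$ polygons of period $Q$. □

### 4.4. The unsatisfiable case

We need a version of [10, Lemma 2.1] in which some of the factors are compared directly with exponentials.

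**Lemma 4.3.** *Let $\xi_\alpha$ be independent random variables, and let $E$ be a finite family of nonempty sets of indices, partitioned into $E_0$ and $E_1$. For $e\in E$ let $g_e$ and $h_e$ be bounded functions of $(\xi_\alpha)_{\alpha\in e}$ with $0\le h_e\le\min(1,g_e)$. Put*
$$\nu_e=\mathbb Eg_e,\qquad \nu=\sum_{e\in E}\nu_e,\qquad \nu(\alpha)=\sum_{e\ni\alpha}\nu_e .$$
*Then*
$$\exp(-\nu)-\mathbb E\prod_{e\in E}(1-h_e)\le\sum_{e\in E_1}\mathbb E\bigl(\exp(-g_e)-1+h_e\bigr)_+ +\sum_{e\in E_0}\nu_e\sum_{\alpha\in e}\nu(\alpha).$$

**Proof.** Put $F_e=\exp(-g_e)$ for $e\in E_1$ and $F_e=1-h_e$ for $e\in E_0$. In both cases $0\le F_e\le1$ and $1-F_e\le g_e$. For $I\subseteq E$ write $\Pi(I)=\mathbb E\prod_{e\in I}F_e$. Jensen's inequality gives $\Pi(E_1)\ge\exp(-\sum_{e\in E_1}\nu_e)$.

We add the members of $E_0$ one at a time. Suppose that $e$ is added to $I$, and let $I'$ consist of the members of $I$ disjoint from $e$. By independence,
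$$\Pi(I)-\Pi(I\cup\{e\})\le\nu_e\Pi(I')\le\nu_e\Bigl(\Pi(I)+\sum_{e'\in I\setminus I'}\nu_{e'}\Bigr).$$
We have $1-\nu_e\ge\exp(-\nu_e)-\nu_e^2$ and $\nu_e+\sum_{e'\in I\setminus I'}\nu_{e'}\le\sum_{\alpha\in e}\nu(\alpha)$. Therefore
$$\Pi(I\cup\{e\})\ge\exp(-\nu_e)\Pi(I)-\nu_e\sum_{\alpha\in e}\nu(\alpha).$$
By induction, $\exp(-\nu)-\Pi(E)$ is at most the second sum in the lemma. Replacing the factors $F_e$ with $e\in E_1$ by $1-h_e$, one at a time, decreases the expectation by at most the first sum. □

A *system* $\mathcal A$ assigns to each final block $v$ a list of at most $SK_v$ residue classes modulo $Q_v$. For any block $v$, let $\mathcal A_v$ be the list of classes belonging to the final blocks at or below $v$. Let $\mu_v$ be the sum of the reciprocals of their moduli. By (4.4),
$$\mu_v\le SW_v. \tag{4.5}$$

Let $z$ be a uniform residue modulo $N$. We define two functions of $z\bmod Q_v$:
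$$g_v=\mathbb E\bigl(\text{number of classes of }\mathcal A_v\text{ containing }z\bigm| z\bmod Q_v\bigr),$$
$$h_v=\Pr\bigl(\text{some class of }\mathcal A_v\text{ contains }z\bigm| z\bmod Q_v\bigr).$$
Thus $0\le h_v\le\min(1,g_v)$ and $\mathbb Eg_v=\mu_v$.

Consider a nonfinal block $v$, its hypergraph $H_k$, and a residue $y$ modulo $Q_v$. Suppressing $y$ in the notation, put
$$\nu_e=\mathbb E(g_{ve}\mid z\equiv y),\quad \nu=\sum_e\nu_e=g_v(y),\quad \nu(\alpha)=\sum_{e\ni\alpha}\nu_e,\quad \nu(\alpha,\beta)=\sum_{e\ni\alpha,\beta}\nu_e .$$
By (4.4) and (4.5), $\nu_e\le Q_v\mu_{ve}\le SK_vw(e)$. Lemma 4.1(2) and (4.3) then give
$$\nu(\alpha,\beta)\le SK_vn/k^2\le4Sn/K_v\le\eta\qquad(\alpha\ne\beta). \tag{4.6}$$

Let $U_v$ be the set of points $\alpha$ such that, for at least one $y$, we have both $\nu\le M$ and $\nu(\alpha)>\theta$.

**Property spread.** For every nonfinal block $v$, the edges disjoint from $U_v$ have total weight at least $\kappa$.

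Systems with this property will be called *spread*. The property can be checked in polynomial time. Indeed, $Q_v$ is polynomially bounded, and $\nu_e$ is the sum of $Q_v/q$ over the classes of $\mathcal A_{ve}$ contained in $y+Q_v\mathbb Z$, where $q$ is the modulus of the class.

**Lemma 4.4.** *If $\Phi$ is unsatisfiable, every system is spread.*

**Proof.** Fix $v$ and a residue $y$ with $\nu\le M$. We claim that at most $2\nu/\theta$ points satisfy $\nu(\alpha)>\theta$.

Otherwise $\nu>\theta$, and we can select $j=\lfloor2\nu/\theta\rfloor+1\le3M/\theta$ such points. By (4.2), $j\eta\le\theta$. Inclusion–exclusion and (4.6) give
$$\nu\ge j\theta-j^2\eta/2\ge j\theta/2>\nu,$$
a contradiction.

Summing over $y$, we obtain
$$|U_v|\le2Q_v\mu_v/\theta\le2SK_v/\theta\le Zk .$$
Now apply Lemma 4.1(4). □

The next lemma is the main estimate.

**Lemma 4.5.** *Let $\mathcal A$ be a spread system, and let $\mu$ be the sum of the reciprocals of its moduli. The integers not covered by $\mathcal A$ have density at least $\exp(-\mu)-3S\theta$.*

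**Proof.** We measure the advantage of $\mathcal A_v$ over Poisson covering by
$$D_v=\bigl(\exp(-g_v)-1+h_v\bigr)_+ .$$

Fix a nonfinal block $v$ and condition on $z\equiv y\pmod{Q_v}$. By the Chinese remainder theorem, the residues $\xi_\alpha=z\bmod\pi_\alpha$ for the points of its hypergraph are independent. The functions $g_{ve}$ and $h_{ve}$ now depend only on $(\xi_\alpha)_{\alpha\in e}$.

Once all $\xi_\alpha$ are fixed, the event that $\mathcal A_{ve}$ covers $z$ depends only on the residues modulo the primes introduced in refining $ve$ and its descendants. These sets of primes are disjoint for different $e$. Hence
$$1-h_v(y)=\mathbb E\Bigl(\prod_e(1-h_{ve})\Bigm|z\equiv y\Bigr).$$

Let $E_1$ consist of the edges meeting $U_v$, and $E_0$ of the other edges. This partition does not depend on $y$. With $\sigma_e=\sum_{\alpha\in e}\nu(\alpha)$, Lemma 4.3 gives
$$D_v(y)\le\sum_{e\in E_1}\mathbb E(D_{ve}\mid z\equiv y)+\sum_{e\in E_0}\nu_e\sigma_e. \tag{4.7}$$

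Suppose first that $\nu\le M$. Let $b_e$ be the sum of $\nu(\alpha)\nu(\beta)$ over the ordered pairs of distinct points of $e$. For $e\in E_0$, every $\alpha\in e$ has $\nu(\alpha)\le\theta$. Thus $\sigma_e^2\le\theta\sigma_e+b_e$, which implies $\sigma_e\le\theta+\sqrt{b_e}$.

By (4.6) and $\sum_\alpha\nu(\alpha)\le d\nu$,
$$\sum_e\nu_eb_e=\sum_{\alpha\ne\beta}\nu(\alpha)\nu(\beta)\nu(\alpha,\beta)\le\eta d^2\nu^2 .$$
The Cauchy–Schwarz inequality and (4.2) yield
$$\sum_e\nu_e\sqrt{b_e}\le d\nu\sqrt{\eta\nu}\le\nu/M .$$
So (4.7) becomes
$$D_v(y)\le\sum_{e\in E_1}\mathbb E(D_{ve}\mid z\equiv y)+\theta\sum_{e\in E_0}\nu_e+\frac{\nu}{M}.$$
This also holds when $\nu>M$, because $D_v\le1$. Averaging over $y$ gives
$$\mathbb ED_v\le\sum_{e\in E_1}\mathbb ED_{ve}+\theta\sum_{e\in E_0}\mu_{ve}+\frac{\mu_v}{M}. \tag{4.8}$$

The error with coefficient $\theta$ is charged only to children at which the recursion stops. It therefore does not accumulate over the rounds. More precisely, we claim that a block of depth $L-j$ satisfies
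$$\mathbb ED_v\le\Bigl(\theta+\frac jM\Bigr)\mu_v+(1-\kappa)^jSW_v. \tag{4.9}$$
For $j=0$ this follows from $D_v\le h_v\le g_v$ and (4.5). For $j\ge1$, insert (4.9) for the children into (4.8), and use $\sum_e\mu_{ve}=\mu_v$. Since $\mathcal A$ is spread, (4.4) gives $\sum_{e\in E_1}W_{ve}\le(1-\kappa)W_v$. This proves (4.9).

At the root, $W_v=1$ and $\mu_v=\mu\le S$. By the choice of $L$ and $M$, (4.9) gives $\mathbb ED_v\le3S\theta$. By Jensen's inequality the uncovered density is
$$\mathbb E(1-h_v)\ge\mathbb E\exp(-g_v)-\mathbb ED_v\ge\exp(-\mu)-3S\theta .\qquad\square$$

### 4.5. From residue classes to schedules

**Proof of Theorem 2.1.** Part (1) is Lemma 4.2. For the other parts, note that (2.3) is trivial when $s>S$.

Let $t$ be a schedule, $0\le s\le S$ and $0\le\zeta<1$. For each polygon $P_i$ of a final block, take the classes $j+q_i\mathbb Z$ for all integers $j$ with
$$\zeta<t_i-j\le\zeta+s .$$
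There are at most $S$ such integers, so we obtain a system $\mathcal A(\zeta,s)$. It covers an integer $z$ exactly when the arc $(z+\zeta,z+\zeta+s]$ contains a vertex of a polygon from a final block.

For uniform $\zeta$, each of these polygons contributes $s$ classes on average. The reciprocal sum $\mu(\zeta,s)$ of the system therefore has mean at most $s$.

Suppose that all systems $\mathcal A(\zeta,s)$ are spread. A random arc of length $s$ contains a vertex of a filler with probability at most $s\theta$. Lemma 4.5 and Jensen's inequality give
$$V_t(s)\ge\int_0^1\exp(-\mu(\zeta,s))\,d\zeta-3S\theta-S\theta\ge\exp(-s)-\varepsilon .$$
With Lemma 4.4 this proves (2).

The system $\mathcal A(\zeta,s)$ depends only on the positions of $\zeta$ and $\zeta+s$ among the at most $r(S+2)$ numbers $t_i-j$ in $[0,S+1]$. For rational $t$, all these systems can thus be listed in polynomial time. The test in (3) accepts if all of them are spread. □

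**Proof of Theorem 2.2.** The algorithm is given by Theorem 3.2. For the lower bounds, consider a schedule satisfying (2.3).

If $p$ is finite, Lemma 2.1 gives
$$f_p(t)\ge1+p(p-1)\int_0^\infty s^{p-2}\bigl(\exp(-s)-\varepsilon-(1-s)_+\bigr)_+\,ds .$$
By monotone convergence the right-hand side tends to $\gamma_p$ as $\varepsilon\to0$.

For $p=\infty$, note that $V_t(s)>0$ whenever $s<\ln(1/\varepsilon)$. So the largest distance is at least $\ln(1/\varepsilon)$.

For $p=-\infty$, let $s\le1$ be the smallest distance. Then
$$1-s=V_t(s)\ge\exp(-s)-\varepsilon\ge1-s+s^2/3-\varepsilon,$$
so $s\le\sqrt{3\varepsilon}$.

Now suppose that a polynomial algorithm achieves a constant ratio $c$, where $c<\gamma_p$ if $p$ is finite. Choose $\varepsilon$ so small that every schedule satisfying (2.3) is worse than a perfect schedule by a factor larger than $c$. Run the algorithm on the instance of Theorem 2.1, and apply the test to its output.

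If $\Phi$ is satisfiable, the output violates (2.3) and is rejected. If $\Phi$ is unsatisfiable, it is accepted. This decides 3-SAT in polynomial time. The guarantee of the algorithm was used only on instances with a perfect schedule. □

For $p>1$ or $-1<p<0$, the same argument and Markov's inequality show that a randomized polynomial algorithm with a constant expected ratio below $\Gamma(1+p)$ would imply NP = RP. In this sense Theorem 3.1 is exactly optimal.

Theorem 2.1 also turns the NP-hardness theorem of [15] into a gap theorem for the periodic maintenance problem of [17].

**Corollary 4.1.** *Fix $\delta\in(0,1)$. For a list of positive integers $q_i$ satisfying (2.1), given in unary and with repetitions allowed, it is NP-hard to distinguish the following cases.*

(1) *Residue classes modulo the $q_i$ can be chosen to partition $\mathbb Z$.*

(2) *Every sublist which admits pairwise disjoint residue classes has density at most $\delta$.*

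**Proof.** If $\Phi$ is satisfiable, Theorem 2.1 gives (1). Let $\Phi$ be unsatisfiable, and take pairwise disjoint classes of total density $\mu$. Choose the other residues uniformly at random. For an integer schedule $V_t(1)$ is the uncovered density, so
$$\exp(-1)-\varepsilon\le\mathbb EV_t(1)\le(1-\mu)\exp(-(1-\mu))\le\exp(-1)(1-\mu^2/2).$$
Hence $\mu^2\le6\varepsilon$, and we take $\varepsilon=\delta^2/6$. □

## 5. Conclusion

We have determined which constant approximation ratios are possible for scheduling regular polygons, assuming P ≠ NP. For rational $p>1$ and $-1<p<0$ the threshold is the $p$th moment of the exponential distribution. For $p\le-1$ and $p=\pm\infty$ no constant is possible. In railway terms, a perfect timetable lets passengers wait half of the mean headway on average, and a random timetable lets them wait at most one mean headway in expectation. Even when a perfect timetable exists, no polynomial method can guarantee a smaller constant than the random one. This includes any local search method that is stopped after polynomial time.

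In the hard instances the periods are polynomially bounded, but their least common multiple is not. Our lower bounds therefore do not cover algorithms whose running time is polynomial in the total number of vertices. Whether such algorithms can beat $\Gamma(1+p)$ for regular polygons is left open. It would also be of interest to know how fast the best ratio for the maximum waiting time grows with the number of polygons.
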